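# From Polynomial to Polylogarithmic: Symbolic Approximation of Poisson Solutions with Explicit Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic solvers rely on the existence of short expressions close to the solution of a partial differential equation (PDE). For the Poisson equation with explicit data, Bhatnagar, Liang, Patel and Yang obtained $L^2$ accuracy $\delta$ with a number of operations polynomial in $\delta^{-1}$. We show that a number polynomial in $\log\delta^{-1}$ suffices, in the uniform norm and in every fixed dimension, whenever the solution is Hölder continuous. The data may contain roots, absolute values, unrestricted exponentials and logarithms, and trigonometric functions of bounded arguments. The approximation uses only $+$, $\times$ and the constants $-1$ and $1/2$. For semialgebraic problems we prove an $L^2$ bound that needs no regularity of the domain and is polynomial in the number and degrees of the defining polynomials. The main tool is a holomorphic bi-Lipschitz triviality theorem with polynomial bounds.

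## 1. Introduction

Symbolic methods, such as the finite expression method [10], look for the solution of a PDE among formulas of bounded size. It is therefore important to know how large an accurate formula has to be. The basic model is the Poisson equation
$$-\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,\tag{1.1}$$
on a bounded open set $\Omega\subset\mathbb R^d$.

Bhatnagar, Liang, Patel and Yang [1, Section 2] consider (1.1) with $f$ Hölder continuous, $g$ of class $C^2$, and $\mathcal D(x)=\operatorname{dist}(x,\partial\Omega)$ given by an explicit expression. From $+$, $\times$, squaring and the operators in the data they build a function $\tilde u$ with
$$\|u-\tilde u\|_{L^2(\Omega)}\le\delta,\qquad \texttt{ops}(\tilde u)=\texttt{poly}(\delta^{-1})\,(\texttt{ops}(f)+\texttt{ops}(g)).$$
The power of $\delta^{-1}$ comes from Monte Carlo sampling, which evaluates the data without using their structure. This leads to our question: *if the data are explicit expressions, can the solution be approximated at a cost polynomial in the number of correct digits?*

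The obstacle is that $u$ is singular wherever the boundary or the data are, and explicit expressions produce edges, cusps and tangencies of every dimension. Our contributions are as follows.

1. **Polylogarithmic cost for explicit data.** If $u$ is Hölder continuous, for instance if $\Omega$ is convex or Lipschitz, we replace $\texttt{poly}(\delta^{-1})$ by $\texttt{poly}(\log\delta^{-1})$ and the $L^2$ norm by the uniform norm (Theorem 2.1).

2. **A bound uniform over all problems of degree $n$.** For semialgebraic domains, data and diffusion coefficients, $(n+\log\delta^{-1})^{C(d)}$ operations suffice in $L^2$ (Theorem 2.2). Polynomial dependence on the degree is what allows us to treat transcendental data.

3. **Quantitative Lipschitz motions.** We trivialize semialgebraic families by bi-Lipschitz maps that are holomorphic in the parameter, with all losses polynomial in the degree (Proposition 3.5).

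Our exponents depend on $d$. The improvement concerns the accuracy, and we make no claim about the growth in the dimension.

### 1.1. Related work

The sampling estimates in [1] come from Grohs and Herrmann [9], who treat convex domains. Beznea et al. [3] obtain uniform estimates under an exterior ball condition. Their networks have size of order $\delta^{-2}$, up to logarithms, on convex domains, and a higher power of $\delta^{-1}$ in general. Liu and Yang [11] construct finite expressions for several PDEs, including the Laplace equation on a half-space. These works aim at polynomial dependence on $d$, and their costs are powers of $\delta^{-1}$.

Polylogarithmic costs are known in two relevant situations. First, weighted analytic regularity on polygons and polyhedra [7] gives such bounds for neural networks in dimensions two and three, even in $H^1$ [13]. Second, a dictionary containing the sine approximates every Hölder function with polylogarithmically many operations, by storing a table of values in real constants [10, 19]. Our two theorems use no such storage: the whole expression is described by polylogarithmically many bits.

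Bi-Lipschitz triviality is due to Mostowski [14], Parusiński [15] and Valette [18], and extension from one skeleton to the next follows Mostowski. Trivializations analytic in the parameter appear in [16]. We do not know of a version that is Lipschitz, holomorphic and polynomially bounded in the degree. Our covering by analytic charts is in the spirit of Yomdin [20] and Binyamini and Novikov [4]. Pulling back a PDE by a holomorphic family of maps is the method of shape holomorphy [6]. For transcendental data we use the parametrization lemma of Binyamini, Novikov and Zak [5].

## 2. Theoretical Results for Poisson Equations

An *expression tree* is built from coordinates and real constants by the binary operators $+,-,\times,/$ and the unary operators $|\cdot|,\sqrt{\cdot},\exp,\ln,\sin,\cos$. Integer powers, $\tan$, $\lg$, $\max$ and $\min$ are written out in these terms, so every operator of [1] is covered.

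An *arithmetic expression* is built from coordinates and the constants $-1,1/2$ by $+$ and $\times$. As in [1, 11], its intermediate values may be reused, and $\texttt{ops}$ counts its operations. After scaling, we assume $\Omega\subset(0,1)^d$.

**Theorem 2.1.** *Let $\mathcal D$ on $[0,1]^d$, $f$ on $\Omega$ and $g$ on $\partial\Omega$ be given by expression trees with $s$ operators in total, of which at most $k$ are unary. Suppose that on these sets all arguments of $\sin$ and $\cos$ lie in $[-R,R]$. Let $u$ be a classical solution of (1.1), and let $f$ and $u$ have $C^{0,\alpha}(\overline\Omega)$ norms at most $H$, where $\alpha\in(0,1]$ and $H\ge1$. Then for every $\delta\in(0,1)$ there is a function $\tilde u$ such that:*

1. *$\sup_{\overline\Omega}|u-\tilde u|\le\delta$;*
2. *$\tilde u$ is an arithmetic expression;*
3. *with $C$ depending only on $d$ and $k$,*
$$\texttt{ops}(\tilde u)\le\big(2+s+R+\alpha^{-1}\log(H/\delta)\big)^{C}.$$

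For data as in [1], $u$ is Hölder continuous whenever $\Omega$ satisfies a uniform exterior cone condition [8, Theorem 8.29]. This includes the convex domains of [9] and the exterior ball domains of [3]. Unbounded trigonometric arguments are treated in Remark 4.3.

A set has *complexity at most $n$* if it is a Boolean combination of sign conditions on at most $n$ real polynomials of degree at most $n$. The complexity of a function is that of its graph. We always take $n\ge2$.

**Theorem 2.2.** *Let the open set $\Omega\subset(0,1)^d$, the matrix field $A$ and the function $f$ on $\Omega$, and the function $g$ on $\mathbb R^d$ have complexity at most $n$. Suppose that $A\xi\cdot\xi\ge\|\xi\|_2^2/n$, that $\|A\|\le n$, and that $|f|,|g|,\operatorname{Lip}(g)\le2^n$. Let $u\in g+H^1_0(\Omega)$ solve $-\nabla\cdot(A\nabla u)=f$. Then for every $\delta\in(0,1)$ there is an arithmetic expression $\tilde u$ with*
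$$\|u-\tilde u\|_{L^2(\Omega)}\le\delta,\qquad\texttt{ops}(\tilde u)\le(n+\log\delta^{-1})^{C(d)}.$$

Cusps, slits and arbitrarily narrow gaps are allowed here, and they do not affect the bound.

**Conventions.** From now on $|\cdot|$ and $\operatorname{dist}$ refer to the maximum norm. Unless stated otherwise, $C$ depends only on $d$, and $N$ denotes a quantity at most $n^C$. Both may change from line to line. All semialgebraic sets have a number of variables bounded in terms of $d$. We use the following standard facts, which follow from cylindrical decomposition [2].

- **(S1)** Boolean combinations of $N$ sets, projections, closures, and unions of connected components preserve complexity $N$. Hence so do first-order definitions with boundedly many quantifiers.
- **(S2)** A set of complexity $N$ with finite fibres under a coordinate projection is a disjoint union of $N$ graphs of continuous maps of complexity $N$.
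- **(S3)** Let $X$ be semialgebraic with $\dim X\le j$. The following sets have dimension less than $j$: the frontier $\overline X\setminus X$; the set of points near which $X$ is not a $j$-dimensional $C^1$ manifold; and the set of points of $\mathbb R^j$ with infinite fibre under a projection $X\to\mathbb R^j$.
- **(S4)** Existential sentences with rational coefficients and boundedly many variables can be decided in time polynomial in the number, degrees and bit size of the polynomials.

Both theorems follow from one proposition, which is proved in Sections 3 and 4.

**Proposition 2.3.** *In the setting of Theorem 2.2, extend $u$ by $g$ outside $\Omega$. Let $2^{-n}\le\varepsilon\le1$, and let $v(p)$ be the mean of $u$ over $p+[-\varepsilon,\varepsilon]^d$. Then some arithmetic expression with at most $N$ operations is within $2^{-n}$ of $v$ on $[0,1]^d$.*

*Proof of Theorem 2.2.* The energy estimate gives $\|\nabla u\|_{L^2((-1,2)^d)}\le N2^n$, so $\|u-v\|_{L^2(\Omega)}\le\varepsilon N2^n$. Apply Proposition 2.3 with $n$ replaced by $n'=\lceil C(n+\log\delta^{-1})\rceil$ and with $\varepsilon=2^{-n'}$. ∎

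For Theorem 2.1 we need one more result. A *Pfaffian chain* is a sequence of analytic functions $h_1,h_2,\dots$ such that each first partial derivative of $h_i$ is a polynomial in the coordinates and $h_1,\dots,h_i$.

**Parametrization lemma** (Binyamini, Novikov and Zak [5]). *Let $Y$ be a subset of a compact box in $\mathbb R^F$, defined by equations and inequalities that are polynomial in the coordinates and in a Pfaffian chain of length at most $F$ defined near the box. Let $D\ge2$ bound the sum of the degrees of all polynomials involved. Let $X\subset[0,1]^m$ be a coordinate projection of $Y$, of dimension $\mu$. For every integer $r\ge1$ and every $\kappa\in(0,1)$ there are at most $(D+r+\log\kappa^{-1})^{C(F)}$ maps $\varphi:(0,1)^\mu\to X$ of class $C^r$, with $|\partial^\nu\varphi|\le\nu!$ for all derivatives of order at most $r$, whose images together are $\kappa$-dense in $X$.*

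The bound does not depend on the box. As in [5], this is what permits unrestricted exponentials.

*Proof of Theorem 2.1.* Divide $u,f,g$ and $\delta$ by a power of two comparable to $H$, so that the Hölder norms are at most $1$. Let $\kappa\in(0,1)$, to be chosen at the end.

**Semialgebraic models of the graphs.** Let $\Gamma_g$ be the graph of $g$ over $\partial\Omega=\{\mathcal D=0\}$. Let $\Gamma_f$ be the set of $(x,y)\in[0,1]^d\times[-1,1]$ such that the tree of $f$ is defined at $x$, has trigonometric arguments in $[-R,R]$, and takes the value $y$. Over $\Omega$ this is the graph of $f$.

Introduce variables for the argument and the value of each unary operator. The binary operators between them give rational relations of degree $O(s)$, together with the conditions that all divisors are nonzero. The relation $y=\ln w$ is written $w=e^y$. With $K=\lceil R\rceil+1$, the functions $\sin w$ and $\cos w$ are polynomials of degree at most $2K$ in $\tan(w/2K)$ and $\cos^2(w/2K)$, which form a Pfaffian chain near $[-R,R]$.

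Thus each $\Gamma\in\{\Gamma_f,\Gamma_g\}$ is, after rescaling, an increasing union of sets $X$ as in the parametrization lemma. For all of them, $F$ is bounded in terms of $d,k$, and $D$ by a polynomial in $s,R$ depending on $d,k$. Since $\Gamma$ is bounded, one of these sets is $\kappa/3$-dense in it.

Apply the lemma to this set, with accuracy $\kappa/6$ and $r=\lceil C\log(2/\kappa)\rceil$. Cut each parameter cube into cubes of side $1/4$, and replace $\varphi$ on each by its Taylor polynomial of degree $r-1$ at the centre. The error is at most $C2^{-r}$. By (S1) we obtain compact sets $\tilde\Gamma_f,\tilde\Gamma_g$ within Hausdorff distance $\kappa$ of $\Gamma_f,\Gamma_g$, of complexity at most
$$n_0=(2+s+R+\log\kappa^{-1})^{C(d,k)}.$$

**A nearby semialgebraic problem.** Let $Z$ be the projection of $\tilde\Gamma_g$ to $\mathbb R^d$, and put
$$\Omega'=\Omega\cap\{\operatorname{dist}(\cdot,Z)>3\kappa\}.$$
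The set $\{\operatorname{dist}(\cdot,Z)>3\kappa\}$ misses $\partial\Omega$, so $\Omega'$ is a union of its components. Points of $\Omega'$ are farther than $2\kappa$ from $\partial\Omega$. Points of $\overline\Omega\setminus\Omega'$ are within $4\kappa$ of $\partial\Omega$. Define
$$\tilde f(x)=\max\{y:(x',y)\in\tilde\Gamma_f,\ |x-x'|\le\kappa\}\quad(x\in\Omega'),$$
$$\tilde g(x)=\min_{(x',y)\in\tilde\Gamma_g}\big(y+\kappa^{\alpha-1}|x-x'|\big)\quad(x\in\mathbb R^d),$$
and truncate $\tilde g$ to $[-1,1]$. By (S1), $\Omega',\tilde f,\tilde g$ have complexity at most $n_0^C$.

We have $|\tilde f-f|\le C\kappa^\alpha$ on $\Omega'$ and $\operatorname{Lip}(\tilde g)\le\kappa^{\alpha-1}$. The inequality $h^\alpha\le\kappa^\alpha+\kappa^{\alpha-1}h$ gives $|\tilde g-g|\le3\kappa^\alpha$ on $\partial\Omega$. Hence $|\tilde g-u|\le C\kappa^\alpha$ at all points of $\overline\Omega$ within $4\kappa$ of $\partial\Omega$, and in particular on $\partial\Omega'$.

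**Comparison.** Let $u'$ be the weak solution of the Poisson equation on $\Omega'$ with data $\tilde f,\tilde g$, extended by $\tilde g$. The weak maximum principle [8, Theorem 8.16] gives $|u'-u|\le C\kappa^\alpha$ in $\Omega'$, and hence in $\Omega$.

Let $x\in\overline\Omega$ and $|x_1-x|\le\kappa$. If $x_1\in\Omega$, then $|u'(x_1)-u(x)|\le C\kappa^\alpha$. Otherwise $x$ is within $\kappa$ of $\partial\Omega$ and $u'(x_1)=\tilde g(x_1)$, so the same bound holds. The mean $v$ of $u'$ with $\varepsilon=\kappa$ therefore satisfies $|v-u|\le C\kappa^\alpha$ on $\overline\Omega$.

Choose $\kappa$ with $C\kappa^\alpha=\delta/2$, and apply Proposition 2.3 to $u'$ with $A=I$ and $n=\lceil n_0^C\rceil$. Undoing the normalization costs $O(\log 2H)$ operations. ∎

Two comments are in order. (1) The proof uses only that the graphs of the data have good semialgebraic approximations. It therefore also applies when these graphs are finite unions of images of closed cubes under Gevrey maps. (2) The cost cannot be $o(\log\delta^{-1})$ in general. An arithmetic expression with $S$ operations has degree at most $2^S$, so Bernstein's inverse theorem would make $u$ smooth in $\Omega$. This fails for $f=|x_1-1/2|$ on the cube.

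## 3. Methodology

We will show that $v$ is holomorphic along suitable complex deformations of the point $p$. To do so, we extend each such deformation to a Lipschitz motion of $\mathbb R^d$ that respects the data.

### 3.1. Controlled families

A *list* of complexity at most $n$ is a set of at most $n$ real functions, each of complexity at most $n$. Partially defined functions are extended by zero.

Let $\mathbb D_\rho$ be the polydisc $\{|t|<\rho\}$ in boundedly many complex variables. A *family of radius $\rho$* is a holomorphic map $\gamma:\mathbb D_\rho\to\mathbb C^m$ that is real for real $t$. It *controls* $F:\mathbb R^m\to\mathbb R$ if $F\circ\gamma$, defined for real $t$, has a holomorphic extension $F[\gamma]$ to $\mathbb D_\rho$ with
$$|F[\gamma](t)-F(\gamma(0))|\le\tfrac12|F(\gamma(0))|.$$
After rescaling the parameters, the definition also applies to polydiscs with unequal radii. By the Schwarz lemma,
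$$|F[\gamma](t)-F(\gamma(0))|\le\frac{|t|}{2\rho}|F(\gamma(0))|.\tag{3.1}$$

We use three immediate consequences.

- Any two values of $|F[\gamma]|$ are within a factor $3$. If $F$ is an indicator function, then $F[\gamma]$ is constant.
- Control is preserved under composition with a family that takes values in $\mathbb D_\rho$ and sends $0$ to $0$.
- If $\rho\ge8$ and $t_0$ is real with $|t_0|\le1$, then $\gamma(t_0+\cdot)$ controls $F$ on $\mathbb D_{\rho/4}$. We call this *recentring*.

**Lemma 3.1.** *For every list $\mathcal F$ of complexity at most $n$ there is a list $\mathcal P$ of at most $N$ polynomials of degree at most $N$ such that every family of radius $\rho$ controlling $\mathcal P$ controls $\mathcal F$ on $\mathbb D_{\rho/N}$.*

*Proof.* Fix $F\in\mathcal F$, and let $Q(x,y)=\sum_ic_i(x)y^i$ range over the polynomials describing its graph. For each $x$, some $Q$ with $Q(x,\cdot)\not\equiv0$ vanishes at $y=F(x)$, since otherwise the graph would contain a vertical segment. Put in $\mathcal P$:

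- polynomials describing the sets $\{x:Q(x,F(x))=0\}$, and a partition into sets on which $F$ is continuous, given by (S2);
- all coefficients $c_i$;
- the principal subresultant coefficients of each truncation $\sum_{i\le l}c_iy^i$ and its $y$-derivative.

Let $\gamma$ control $\mathcal P$. Along $\gamma$, each member of $\mathcal P$ vanishes identically or nowhere, and has constant sign for real $t$. Hence $F\circ\gamma$ is continuous for real $t$ and is a root of $Q(\gamma(t),\cdot)\not\equiv0$ for one fixed $Q$. This polynomial has constant degree and a constant number of distinct complex roots on $\mathbb D_\rho$. Its distinct roots are therefore holomorphic functions, and one of them, $y(t)$, extends $F\circ\gamma$.

Zero is a root for all $t$ or for none, so either $y\equiv0$ or $y$ has no zeros. In the second case, for each $t$, two nonzero terms of $\sum_ic_i(\gamma(t))y(t)^i$ have moduli within a factor $n$. The coefficients are controlled, so $\log|y(t)|$ lies in a fixed union of at most $(n+1)^2$ intervals of length at most $2\log(3n)$. By connectedness, $|\operatorname{Re}\log(y(t)/y(0))|\le N$. The Borel–Carathéodory inequality on complex lines through $0$ gives $|\log(y(t)/y(0))|\le1/4$ on $\mathbb D_{\rho/N}$. ∎

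### 3.2. Lifting, thickening and covering

**Lemma 3.2 (lifting).** *For every list $\mathcal F$ on $\mathbb R^m\times\mathbb R^e$ of complexity at most $n$ there is a list $\mathcal F'$ on $\mathbb R^m$ of complexity at most $N$ with the following property. If $\gamma$ has radius $\rho$ and controls $\mathcal F'$, then for each $y_0\in\mathbb R^e$ there is a family $y$ with $y(0)=y_0$ such that $(\gamma,y)$ controls $\mathcal F$ on $\mathbb D_{\rho/N}$.*

*For $e=1$, the list $\mathcal F'$ contains functions $a_0=0,a_1,a_2,\dots$ with a more precise property. If $a_l(\gamma(0))$ is the nearest of their values to $y_0$ and $\omega=y_0-a_l(\gamma(0))$, then*
$$(t,\tau)\mapsto\big(\gamma(t),\ a_l[\gamma](t)+\omega(1+\tau/\rho)\big)\tag{3.2}$$
*controls $\mathcal F$ on $\mathbb D_{\rho/N}$.*

*Proof.* The first assertion follows by using the second $e$ times with $\tau=0$. By Lemma 3.1 we may assume that $\mathcal F$ consists of polynomials.

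Apply (S2) to the complex roots of each multiplicity of each $Q(x,\cdot)\not\equiv0$, $Q\in\mathcal F$. This gives sets $B_l$ and real functions $a_l,b_l$ on them, all of complexity at most $N$, such that
$$Q(x,y)=c_Q(x)\prod_{l:\,x\in B_l}\big(y-a_l(x)-\mathrm ib_l(x)\big)^{\mu_{Q,l}}$$
with fixed integers $\mu_{Q,l}\ge0$. Here $c_Q(x)$ is the leading nonzero coefficient of $Q(x,\cdot)$, or $0$ if there is none. Let $\mathcal F'$ consist of all $\mathbf 1_{B_l}$, $c_Q$, $a_l$, $b_l$ and $a_l-a_{l'}$, including $a_0=0$.

Along (3.2) the index set of the product is constant, and the factorization persists for complex parameters by the identity theorem. The factor with index $l'$ equals
$$(a_l-a_{l'})[\gamma](t)+\omega(1+\tau/\rho)-\mathrm ib_{l'}[\gamma](t).$$
At $t=0$ we have $|\omega|\le|y_0-a_{l'}|$ and $|a_l-a_{l'}|\le2|y_0-a_{l'}|$. By (3.1), the factor changes by at most $3|(t,\tau)|/\rho$ times its initial modulus. There are at most $N$ factors, counted with multiplicity, so $Q$ is controlled on $\mathbb D_{\rho/N}$. ∎

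**Lemma 3.3 (thickening).** *Let $\mathcal F$ be a list on $\mathbb R^m\times\mathbb R^j$, $j\ge1$, of complexity at most $n$. There are a list $\mathcal G$ on $\mathbb R^m\times\mathbb R^j$ and a set $\Sigma\subset\mathbb R^m\times\mathbb R^j$, both of complexity at most $N$, such that:*

1. *every fibre $\Sigma_p$ is closed and has dimension less than $j$;*
2. *if $(p(t),z(t))$ has radius $\rho$ and controls $\mathcal G$, and $0<r\le\operatorname{dist}(z(0),\Sigma_{p(0)})$, then $(p(t),z(t)+\zeta)$ controls $\mathcal F$ on $\{|t|<\rho/N,\ |\zeta|<r/N\}$.*

*Proof.* By Lemma 3.1, after enlarging $n$, we may assume that $\mathcal F$ consists of polynomials $Q$ of degree at most $n$. Let $\mathcal G$ consist of all their $z$-derivatives, including those of order zero.

Let $\Sigma_p$ be the closure of the set of $z$ for which $Q(p,z+\mathrm ibe_i)=0$ for some real $b$, some coordinate vector $e_i$, and some $Q$ with $Q(p,\cdot)\not\equiv0$. Fix $Q$ and $i$. The lines parallel to $e_i$ on which $Q(p,\cdot)$ vanishes lie in its zero set, and every other such line contributes at most $n$ points. Hence $\dim\Sigma_p<j$.

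If $Q(p(0),\cdot)\equiv0$, then all $z$-derivatives of $Q$ vanish along the family, and there is nothing to prove. Otherwise put $Q_0=Q(p(0),z(0))$. For real $z$ with $|z-z(0)|\le r/2$, every root of $\sigma\mapsto Q(p(0),z+\sigma e_i)$ has $|\operatorname{Re}\sigma|\ge r/2$. Thus $|\partial_iQ|\le(2n/r)|Q|$ at these points. It follows that $|Q(p(0),\cdot)|\le3|Q_0|$ on the cube of half-side $r_1=r/(2nj)$ about $z(0)$.

By Markov's inequality, each $z$-derivative of order $l$ at $(p(0),z(0))$ is at most $3(n^2/r_1)^l|Q_0|$ in modulus. Along the family it grows by a factor at most $3/2$. Taylor's formula gives
$$|Q(p(t),z(t)+\zeta)-Q(p(t),z(t))|\le|Q_0|/4\qquad(|\zeta|<r/N).$$
Together with (3.1) for $|t|<\rho/2$, this proves the claim. ∎

Constant families control every function. So each $F(p,\cdot)$, $F\in\mathcal F$, is real analytic off $\Sigma_p$, and the indicators in $\mathcal F$ are locally constant there.

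**Lemma 3.4 (covering).** *For every list $\mathcal F$ on $\mathbb R^m$ of complexity at most $n$ there are at most $N$ families $\varphi$ of radius $n$ in $m$ parameters, each controlling $\mathcal F$, such that every point of $[0,1]^m$ is within $2^{-n}$ of some $\varphi([-1,1]^m)$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Take $\mathcal F'$ on $\mathbb R^{m-1}$ from Lemma 3.2. Apply the induction hypothesis to it, with a sufficiently large power $n'$ of $n$ in place of $n$. Put $\rho=n'/4$.

Let $(x,y)\in[0,1]^{m-1}\times[0,1]$. Choose one of the resulting families $\psi$, and $t_0\in[-1,1]^{m-1}$, with $|\psi(t_0)-x|\le2^{-n'}$. Choose $y_0\in[0,1]$ within $2^{-n}$ of $y$ and at distance at least $2^{-n'}$ from all $a_l(\psi(t_0))$. For the nearest of these values put $\omega=y_0-a_l(\psi(t_0))$.

Since $a_0=0$, we have $2^{-n'}\le|\omega|\le1$. Hence $\omega=\omega_*(1+\tau_0/\rho)$, where $\tau_0\in[0,1]$ and $\omega_*=\pm(1+1/\rho)^{-i}$ for an integer $0\le i\le n'^2$. Define
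$$\varphi(t,\tau)=\big(\psi(t),\ a_l[\psi](t)+\omega_*(1+\tau/\rho)\big).$$
Then $\varphi(t_0,\tau_0)=(\psi(t_0),y_0)$. Moreover, $\varphi(t,\tau)$ is the family (3.2) for $\gamma=\psi(t_0+\cdot)$, evaluated at $(t-t_0,(\omega_*/\omega)(\tau-\tau_0))$. By Lemma 3.2 and recentring, $\varphi$ controls $\mathcal F$ on a polydisc of radius $\rho/N$, with $N$ independent of $n'$. This radius is at least $n$ when $n'$ is large. Finally, there are only polynomially many triples $(\psi,l,\omega_*)$. ∎

### 3.3. Holomorphic Lipschitz motions

Lemma 3.2 moves each point separately. The next result moves all points coherently.

**Proposition 3.5.** *Let $\mathcal F$ be a list on $\mathbb R^d\times\mathbb R^d$ of complexity at most $n$. There are a list $\mathcal F'$ on $\mathbb R^d$ of complexity at most $N$ and a radius $\rho\ge1/N$ with the following property. For every family $p$ of radius $1$ controlling $\mathcal F'$, there are maps $\Phi_t:\mathbb R^d\to\mathbb C^d$, $t\in\mathbb D_\rho$, such that:*

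1. *$\Phi_0=\mathrm{id}$, $\operatorname{Lip}(\Phi_t-\mathrm{id})\le|t|/(2\rho)$, and $t\mapsto\Phi_t(x)$ is a family for every $x$;*
2. *$(p(t),\Phi_t(x))$ controls $\mathcal F$ for every $x\in\mathbb R^d$.*

*Proof.* We construct skeleta by descending induction on their dimension, and then the motion by ascending induction.

**Step 1: skeleta.** We define sets $X^j\subset\mathbb R^d\times\mathbb R^d$ and lists $\mathcal L_j$, all of complexity at most $N$. Every fibre $X^j_p$ will be closed, contain $0$ and have dimension at most $j$. Start with $X^d=\mathbb R^d\times\mathbb R^d$ and $\mathcal L_d=\mathcal F$.

Suppose $X^j$ and $\mathcal L_j$ are given. For each coordinate projection $\pi:\mathbb R^d\to\mathbb R^j$, write $x=(z,y)$ with $z=\pi x$. Let $B_\pi$ be the set of $(p,z)$ over which $X^j$ has a finite fibre. By (S2), the part of $X^j$ over $B_\pi$ is a disjoint union of graphs $\Gamma_{\pi,l}$ of maps $\xi_l:B_{\pi,l}\to\mathbb R^{d-j}$. Let $\mathcal F_\pi$ consist of the following functions of $(p,z)$:

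- the indicators of $B_\pi$ and of all $B_{\pi,l}$;
- the entries of all $\xi_l$, $\xi_l-\xi_{l'}$ and $\partial_z\xi_l$;
- the functions $F(p,z,\xi_l(p,z))$ for $F\in\mathcal L_j$.

If $j=0$, put $\mathcal F'=\mathcal F_\pi$ and stop. If $j\ge1$, take $\mathcal G_\pi$ and $\Sigma_\pi$ from Lemma 3.3 applied to $\mathcal F_\pi$. Consider the following functions of $(p,x',x)$, for all $\pi$ and $l$:
$$G(p,\pi x)\quad(G\in\mathcal G_\pi),\qquad\mathbf 1_{\Gamma_{\pi,l}}(p,x),\qquad x_i-x_i'\quad(1\le i\le d).\tag{3.3}$$
Apply Lemma 3.2 to this list, with $x$ as the lifted variable. Let $\mathcal L_{j-1}$ be the union of $\mathcal L_j$ and the resulting list of functions of $(p,x')$.

For fixed $p$, let $U_{\pi,l}$ be the set of $z\notin(\Sigma_\pi)_p$ such that $(p,z)\in B_{\pi,l}$ and all entries of $\partial_z\xi_l(p,z)$ have modulus less than $2$. This set is open, and $\xi_l(p,\cdot)$ is analytic on it. Call the graph of $\xi_l(p,\cdot)$ over $U_{\pi,l}$ a *sheet*. Let $X^{j-1}_p\subset X^j_p$ be the closure of the union of $\{0\}$, the frontiers of all sheets, and the set of points of $X^j_p$ on no sheet.

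By (S3), the frontiers have dimension less than $j$. Suppose that the set of points on no sheet had dimension $j$. It would then contain a $j$-dimensional $C^1$ manifold. Choose $\pi$ corresponding to a largest Plücker coordinate of one of its tangent planes. By Cramer's rule, the manifold is locally a graph over an open subset of $\mathbb R^j$ with slopes less than $2$ in modulus. Away from $(\Sigma_\pi)_p$ and from the infinite fibres, it coincides locally with a sheet. This is a contradiction, so $\dim X^{j-1}_p<j$.

**Step 2: the inductive claim.** Fix the family $p$ and write $Y^j=X^j_{p(0)}$. We claim that for each $j$ there are maps $\Phi_t$ with property 1, for some $\rho\ge1/N$, such that $(p(t),\Phi_t(x))$ controls $\mathcal L_j$ for all $x\in Y^j$. The case $j=d$ is the proposition.

It suffices to find families $t\mapsto\Psi_t(x)$, $x\in Y^j$, of a common radius $\rho'\ge1/N$, such that $\Psi_0=\mathrm{id}$, $\operatorname{Lip}(\Psi_t)\le C$, and $(p(t),\Psi_t(x))$ controls $\mathcal L_j$. Indeed, the Schwarz lemma then gives $\operatorname{Lip}(\Psi_t-\mathrm{id})\le C|t|/\rho'$. Extend $\Psi_t-\mathrm{id}$ to $\mathbb R^d$ by Whitney's linear extension operator [17, Chapter VI, §2]. This multiplies Lipschitz constants by at most $C$. Each extended value is a finite convex combination of given values, with weights independent of $t$, so holomorphy and reality are preserved. Now take $\rho=\rho'/C$.

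For $j=0$, let $\Psi_t(\xi_l(p(0)))=\xi_l[p](t)$. The differences $\xi_l-\xi_{l'}$ are controlled, so $\operatorname{Lip}(\Psi_t)\le3/2$. Control of $\mathcal L_0$ holds by the definition of $\mathcal F'$.

Now let $j\ge1$, and let $\Phi_t$ satisfy the claim for $j-1$. On $Y^{j-1}$ put $\Psi_t=\Phi_t$. At the other points of $Y^j$ we will correct $\Phi_t$ in the normal direction.

**Step 3: a moving chart.** Let $x\in Y^j\setminus Y^{j-1}$, let $x'$ be a nearest point of $Y^{j-1}$, and put $r=|x-x'|$. The point $x$ lies on a sheet, say over $z_0\in U_{\pi,l}$. Follow the sheet along a segment from $z_0$ to a nearest point outside $U_{\pi,l}$, if there is one. The slopes are less than $2$, and the limit point lies in the frontier of the sheet, hence in $Y^{j-1}$. Therefore
$$\operatorname{dist}\big(z_0,(\Sigma_\pi)_{p(0)}\big)\ge r/(2d).$$

The family $(p(t),\Phi_t(x'))$ controls $\mathcal L_{j-1}$. So it has a lift $x(t)=(z(t),y(t))$, with $x(0)=x$, along which (3.3) is controlled. For real $t$, the point $(p(t),x(t))$ stays on $\Gamma_{\pi,l}$. Both $x(t)$ and $\Phi_t(x)$ are within $3r/2$ of $\Phi_t(x')$, so
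$$|\Phi_t(x)-x(t)|\le3r.\tag{3.4}$$

By Lemma 3.3 there is $N_0\le N$, independent of $x$, such that the following holds with $\sigma=r/N_0$. The families above are defined for $|t|<1/N_0$, and $(p(t),z(t)+\sigma\zeta)$ controls $\mathcal F_\pi$ on
$$P=\{|t|<1/N_0,\ |\zeta|<1\}.$$
For each $l'$ with $(p(0),z_0)\in B_{\pi,l'}$, let $\theta_{l'}(t,\zeta)$ be the holomorphic extension to $P$ of
$$\sigma^{-1}\big(\xi_{l'}(p(t),z(t)+\sigma\zeta)-y(t)\big).$$
The indicators in $\mathcal F_\pi$ are controlled. Hence, over the real points of $P$, the set $X^j_{p(t)}$ consists exactly of the distinct points $x(t)+\sigma(\zeta,\theta_{l'}(t,\zeta))$.

We have $\theta_l(t,0)=0$, and the entries of $\partial_\zeta\theta_l$ are bounded by $3$. With $T=\partial_\zeta\theta_l(0,0)$, the Schwarz lemma gives
$$|\partial_\zeta\theta_l(t,\zeta)-T|\le C(N_0|t|+|\zeta|).\tag{3.5}$$

**Step 4: the correction.** Fix small constants $c\ll c_1\ll1$ depending only on $d$. Let $\hat x\in Y^j$ satisfy $h:=|\hat x-x|/\sigma\le c$; the case $\hat x=x$ is included. Then $\hat x\notin Y^{j-1}$, and $\hat x=x+\sigma(\hat\zeta,\theta_{l'}(0,\hat\zeta))$ for a unique $l'$.

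At $(0,\hat\zeta)$ we have $|\theta_{l'}-\theta_l|\le Ch$. The entries of $\xi_{l'}-\xi_l$ are controlled, so
$$|\theta_{l'}-\theta_l|\le Ch\ \text{ on }P,\qquad|\partial_\zeta\theta_{l'}-\partial_\zeta\theta_l|\le Ch\ \text{ for }|\zeta|\le\tfrac12,\tag{3.6}$$
where the second bound follows from Cauchy's estimate. In particular, $\hat T=\partial_\zeta\theta_{l'}(0,\hat\zeta)$ satisfies $|\hat T-T|\le Ch$.

Write
$$\Phi_t(x)=x(t)+\sigma(\lambda,\mu),\qquad\Phi_t(\hat x)=x(t)+\sigma(\hat\lambda,\hat\mu),$$
and restrict to $|t|<\rho':=c/(3N_0^2)$. By (3.4) and the Schwarz lemma, $|(\lambda,\mu)|\le c$. The Lipschitz bound for $\Phi_t$ gives $|(\hat\lambda,\hat\mu)-(\lambda,\mu)|\le3h/2$.

For $\eta\in\mathbb C^{d-j}$ with $|\eta|\le c_1$, consider the equation
$$\hat E(t,\eta):=\hat\mu+\eta-\theta_{l'}\big(t,\hat\lambda-\hat T^{\top}\eta\big)=0.$$
The real matrix $M=I+TT^\top$ satisfies $\|M^{-1}\|\le C$. By (3.5) and (3.6), $\partial_\eta\hat E=M+O(c_1)$ and $\hat E(t,0)=O(c)$. Hence $\eta\mapsto\eta-M^{-1}\hat E(t,\eta)$ maps $\{|\eta|\le c_1\}$ into itself and contracts by a factor $1/2$. Its fixed point $\hat\eta(t)$ is holomorphic, is real for real $t$, and vanishes at $t=0$. Define
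$$\Psi_t(\hat x)=\Phi_t(\hat x)+\sigma\big(-\hat T^\top\hat\eta(t),\ \hat\eta(t)\big).\tag{3.7}$$
For $j=d$ there is no equation to solve, and $\Psi_t=\Phi_t$.

This definition does not depend on $x$ or on the choices in Step 3. To see this, note that the real vectors $(-\hat T^\top\eta,\eta)$ form the normal space of $Y^j$ at $\hat x$. For small real $t$, the set $X^j_{p(t)}$ coincides near $\hat x$ with the single graph of index $l'$. So $\Psi_t(\hat x)$ is the only point near $\hat x$ at which $X^j_{p(t)}$ meets the translate of that normal space through $\Phi_t(\hat x)$. This description involves no choices, and it determines $\Psi_t(\hat x)$ on $\mathbb D_{\rho'}$ by the identity theorem.

**Step 5: verification.** Let $E$ and $\eta(t)$ denote the function and the fixed point for $\hat x=x$. Then
$$\Psi_t(x)=x(t)+\sigma\big(\zeta(t),\theta_l(t,\zeta(t))\big),\qquad\zeta(t)=\lambda-T^\top\eta(t),$$
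with $\zeta(0)=0$ and $|\zeta(t)|<1$. Since $\mathcal F_\pi$ is controlled on $P$, the family $(p(t),\Psi_t(x))$ controls $\mathcal L_j$. On $Y^{j-1}$ the same is true because $\mathcal L_j\subset\mathcal L_{j-1}$.

The estimates of Step 4 give $|\hat E-E|\le Ch$, and hence $|\hat\eta-\eta|\le Ch$. By (3.7),
$$|\Psi_t(\hat x)-\Psi_t(x)|\le C|\hat x-x|\qquad\text{if }|\hat x-x|\le c\sigma.$$
Formula (3.7) also gives $|\Psi_t-\Phi_t|\le C\operatorname{dist}(\cdot,Y^{j-1})/N_0$ on $Y^j$.

Now take any two distinct points of $Y^j$, and let $x$ be the one farther from $Y^{j-1}$, with $\sigma=\operatorname{dist}(x,Y^{j-1})/N_0$. If the other point $\hat x$ has $|\hat x-x|>c\sigma$, then
$$|\Psi_t(\hat x)-\Psi_t(x)|\le\tfrac32|\hat x-x|+C\sigma\le C|\hat x-x|.$$
Thus $\operatorname{Lip}(\Psi_t)\le C$, which completes the induction. ∎

## 4. Construction of the Arithmetic Expression

### 4.1. Holomorphy of local means

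**Lemma 4.1.** *In the setting of Proposition 2.3 there is a list $\mathcal F'$ on $\mathbb R^d$, of complexity at most $N$, with the following property. If a family $p$ of radius $1$ controls $\mathcal F'$, then $v(p(t))$ extends holomorphically to $\mathbb D_{1/N}$, with modulus at most $2^N$.*

*Proof.* Apply Proposition 3.5 to the list consisting of $\mathbf 1_\Omega(x)$, $f(x)$, $g(x)$, the entries of $\nabla g(x)$ and $A(x)$, and the indicator of $\{|x-p|\le\varepsilon\}$. For real $t$, $\Phi_t$ is a bi-Lipschitz bijection of $\mathbb R^d$. The indicators are controlled at every point. Hence $\Phi_t(\Omega)=\Omega$, and $\Phi_t$ maps the averaging cube about $p(0)$ onto the one about $p(t)$.

Cauchy's estimates bound the Lipschitz constants of the Taylor coefficients of $\Phi_t$ in $t$, so $t\mapsto D\Phi_t$ is holomorphic with values in $L^\infty$. Similarly, the extensions of $f\circ\Phi_t$, $g\circ\Phi_t$, $\nabla g\circ\Phi_t$ and $A\circ\Phi_t$ have measurable Taylor coefficients obeying uniform Cauchy estimates. They too are holomorphic with values in $L^\infty$. Put
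$$J_t=\det D\Phi_t,\qquad A_t=J_t\,D\Phi_t^{-1}(A\circ\Phi_t)D\Phi_t^{-\top}.$$
By (3.1) and property 1 of Proposition 3.5, we have $\|A_t-A\|\le1/(2n)$ on $\mathbb D_{1/N}$.

For real $t$, the function $w_t=(u-g)\circ\Phi_t$ belongs to $H_0^1(\Omega)$. A change of variables shows that, for all $\phi\in H^1_0(\Omega)$,
$$\int_\Omega A_t\nabla w_t\cdot\nabla\phi=\int_\Omega J_t\Big((f\circ\Phi_t)\,\phi-D\Phi_t^{-1}\big((A\nabla g)\circ\Phi_t\big)\cdot\nabla\phi\Big).$$
For complex $t\in\mathbb D_{1/N}$, a Neumann series about $t=0$ gives a unique solution $w_t\in H_0^1(\Omega;\mathbb C)$ of this equation. It is holomorphic in $t$ and has norm at most $N2^n$. Extend it by zero outside $\Omega$. The required extension is
$$v(p(t))=(2\varepsilon)^{-d}\int_{|x-p(0)|\le\varepsilon}(w_t+g\circ\Phi_t)\,J_t\,dx,$$
and it is bounded by $2^N$ because $\varepsilon\ge2^{-n}$. ∎

### 4.2. From binary digits to real inputs

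For $q\in[0,1]^d\cap2^{-b}\mathbb Z^d$, let $\beta(q)\in\{0,1\}^{d(b+1)}$ be the vector of its binary digits. The median argument in the next proof is adapted from [12].

**Lemma 4.2.** *Let $1\le b\le S$. Let $E$ be a function on $[0,1]^{d(b+1)}$ that is bounded by $2^S$ and has Lipschitz constant at most $2^{2^S}$. Let $v$ be a function on $[0,1]^d$ with $|E(\beta(q))-v(x)|\le\vartheta$ whenever $|x-q|\le2^{-b}$. Then $2d+1$ evaluations of $E$ and $O(S^2)$ arithmetic operations approximate $v$ within $\vartheta+2^{-S}$ on $[0,1]^d$.*

*Proof.* The odd polynomial $\chi(y)=(3y-y^3)/2$ maps $[0,1]$ into itself. It satisfies $\chi(y)\ge11y/8$ on $[0,1/2]$, and $1-\chi(y)\le\frac32(1-y)^2$ on $[0,1]$. For small $\eta,\vartheta'>0$, an iterate of order $O(\log\eta^{-1}+\log\log(1/\vartheta'))$ is therefore within $\vartheta'$ of $\operatorname{sign}y$ for $\eta\le|y|\le1$.

Let $J$ be the least power of two exceeding $2d$, and put $\eta=2^{-b}/J$. With $O(S)$ operations we obtain a polynomial $\Theta:[-2,2]\to[0,1]$ that is within $2^{-2^{CS}}$ of $\mathbf 1_{\{y>0\}}$ for $|y|\ge\eta/4$. For $y\in[0,2)$ compute successively
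$$\beta_i=\Theta\Big(y-2^{-i}-\sum_{i'<i}2^{-i'}\beta_{i'}\Big),\qquad0\le i\le b.$$
These numbers always lie in $[0,1]$. If $\operatorname{dist}(y,2^{-b}\mathbb Z)\ge\eta/2$, induction on $i$ shows that they are within $2^{-2^{CS}}$ of the binary digits of $y$.

Do this for the coordinates of the points $x+l\eta(1,\dots,1)$, $0\le l\le2d$, and evaluate $E$ on the results. Each coordinate violates the distance condition for at most one $l$. So at least $d+1$ of the $2d+1$ values are within $\vartheta+2^{-S-1}$ of $v(x)$, and the same holds for their median.

The median is computed by a bounded number of linear operations and absolute values, on numbers of modulus at most $2^{S+1}$. Replace each $|y|$ by $y\,\chi^{\circ m}(2^{-S-2}y)$, with $m=O(S)$. The additional error is at most $2^{-S-1}$. ∎

### 4.3. Completion of the proof

*Proof of Proposition 2.3.* By the energy estimate, $|v|\le2^N$ and $\operatorname{Lip}(v)\le2^N$ on $\mathbb R^d$.

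Add the coordinate functions to the list of Lemma 4.1, and apply Lemma 3.4 with a sufficiently large power $b$ of $n$ in place of $n$. Keep the families $\varphi$ for which $\varphi([-1,1]^d)$ comes within $2^{-b}$ of $[0,1]^d$. They are bounded by $6$, because the coordinates are controlled. Lemma 4.1, applied to $t\mapsto\varphi(bt)$, shows that $v\circ\varphi$ extends holomorphically to $\mathbb D_4$ with modulus at most $2^b$.

Truncate the Taylor series and round the coefficients. This gives rational polynomials $\tilde\varphi$ and $V_\varphi$, of degree and bit size polynomial in $b$, within $2^{-b}$ of $\varphi$ and $v\circ\varphi$ on $[-1,1]^d$.

Given a grid point $q\in[0,1]^d\cap2^{-b}\mathbb Z^d$, use (S4) to find a family for which the sentence
$$\exists\,t\in[-1,1]^d:\quad|\tilde\varphi(t)-q|\le2^{1-b}$$
is true. One exists by Lemma 3.4. Bisect the parameter cube $b$ times in each variable, each time keeping a half on which the sentence is true. Output $V_\varphi(t_*)$, where $t_*$ is the centre of the final cube.

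We have $|\varphi(t_*)-q|\le C2^{-b}$. For $|x-q|\le2^{-b}$ it follows that
$$|V_\varphi(t_*)-v(x)|\le C2^{-b}\big(1+\operatorname{Lip}(v)\big)\le2^{-n-1}.$$

With the polynomials fixed, this procedure runs in time polynomial in $b$. It is therefore computed from $\beta(q)$ by a Boolean circuit of size at most $N$, whose output we round to a fixed binary format with error at most $2^{-n-2}$. Replace AND by multiplication and NOT by $y\mapsto1-y$, and add the output bits with their signed binary weights. The gates map values in $[0,1]$ to values in $[0,1]$. Hence the resulting arithmetic expression $E$ has at most $N$ operations, and its modulus and Lipschitz constant on the unit cube are at most $2^N$. Lemma 4.2, with $S$ a large power of $n$, completes the proof. ∎

**Remark 4.3 (unbounded trigonometric arguments).** Suppose the data contain a term such as $x_1\sin(1/x_1)$. The sine is then an operator of the data, so the setting of [1] permits it in $\tilde u$, together with real constants. The table construction of [10, 19] now applies.

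Extend $u$ to a Hölder function on $[0,1]^d$ with $|u|\le H$. Put $b=\lceil C\alpha^{-1}\log(2H/\delta)\rceil$ and $K=2^b$. Number the grid points by $e=\sum_{i\ge0}2^i\beta_i(q)$. Choose $\omega\in[0,1]$ whose $(e+1)$-st digit in base $K$ is $\lfloor K\arccos(u(q)/H)/(2\pi)\rfloor$. Then
$$E(\beta)=H\cos\Big(2\pi\omega\prod_i\big(1+(K^{2^i}-1)\beta_i\big)\Big)$$
is within $2\pi H/K$ of $u(q)$ at $\beta=\beta(q)$, since the product equals $K^e$ there. Lemma 4.2 with $S=O(b)$ gives uniform accuracy $\delta$ with $O(b^2)$ operations. So the polylogarithmic bound holds for all expression trees, provided this case may use the sine and real constants.

## 5. Conclusions

For Poisson problems with explicit data and Hölder continuous solutions, the cost of symbolic approximation is polynomial in the number of correct digits, in the uniform norm and in every fixed dimension. For semialgebraic problems the same holds in $L^2$ on arbitrary bounded open sets and with variable coefficients, uniformly and polynomially in the degree.

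We have not computed the exponents, which depend on $d$ and, in Theorem 2.1, on the number of unary operators. The theorems assert that short expressions exist and do not bound the cost of finding them. They also leave open the case of transcendental domains on which the solution is not Hölder continuous, such as the Lebesgue spine.
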